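\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Sym}{\operatorname{Sym}}

\title{A Direct Proof of Corrected Dwell-Time Conditions for Stability and $\mathcal L_2$ Control of LPV Systems with Piecewise Constant Parameters and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dwell-time stability theorem of Zakwan and Ahmed for delayed LPV systems is shown to be false as printed in arXiv:2002.12102, because two of its derivative conditions are weaker than those used in its proof. With these two conditions corrected, the theorem is proved by one integration, without a Lyapunov-Krasovskii functional, and with exponential decay as the conclusion. The $\mathcal L_2$ synthesis theorem, whose jump conditions also need correction, follows from one more substitution. Explicit counterexamples to both printed statements are given.
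\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) systems with piecewise constant parameters behave like switched systems with a continuum of modes; see \citet{Briat15}. If the jumps are separated by a minimum dwell-time, stability can be certified by linear matrix inequalities (LMIs) whose unknowns depend on a clock, that is, on the time since the last jump \citep{Briat13}. In the presence of delay, this idea has been implemented through clock-dependent Lyapunov-Krasovskii functionals, by \citet{Koru} for switched systems and by \citet{ZA} for LPV systems. Output feedback is treated in \citet{ZAB}.

The purpose of this paper is to give a simpler proof of the main result, Theorem~1, of \citet{ZA}. One qualification is unavoidable: \emph{that theorem is false as printed}. Its proof uses the bounds $\dot Q\preceq\kappa Q$ and $\dot R\preceq\kappa R$ on two weights at every value of the clock, but its statement bounds $\dot Q$ and $\dot R$ only at clock value zero. We show that neither printed bound suffices. We then prove the theorem under the two bounds that the original proof uses, with no further restriction on the delay, the dwell-time, or the matrices. Our comments concern the arXiv text; we have not compared it with the journal version.

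The original proof, which is the only one known to us, builds a functional containing a single and a double integral. It differentiates this functional, applies Jensen's inequality and a Schur complement, and computes the jumps of all three terms. It ends with an implicit appeal to a Krasovskii-type theorem for discontinuous functionals that depend on $\dot x$. Our proof differs in two ways. First, it differentiates only $x^TPx$. The four conditions on $Q$ and $R$ say that $e^{-\kappa t}Q$ and $e^{-\kappa t}R$ do not increase in time, so the delayed terms are absorbed by the undelayed ones upon integration. Second, it needs no stability theorem, since the integration itself gives an exponential estimate for every continuous initial function. For the synthesis result, one test vector replaces two Schur complements and the projection lemma. That result needs a further correction when its slack matrix depends on the parameter.

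The tools are classical. Bounding delayed signals in $\mathcal L_2$ is the basis of the input-output and integral quadratic constraint approaches; see \citet{Gu}, \citet{FS}, and \citet{KR}, and for LPV systems \citet{PS} and \citet{Wu}. Proposition~\ref{prop} adapts their standard bounds to monotone time-varying weights. Exponential weighting can be found in \citet{DV}. The synthesis LMI is that of \citet{ZA}, who follow \citet{BSL}, and our test vector lies in the null space used in their projection argument.

Section~2 contains the integral estimate and the stability theorem, and Section~3 treats state feedback. The counterexamples are in Section~4, and Section~5 concludes.

The notation is as follows. The symmetric positive definite $n\times n$ matrices form the set $\mathbb S^n_{\succ0}$, and $\preceq$ is the semidefinite order. We put $\Sym[A]=A+A^T$ and $|x|_S^2=x^TSx$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and $*$ marks a block determined by symmetry. Tuples of vectors are read as columns.

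\section{Stability under a minimum dwell-time}

\subsection{Preliminaries}

The system under study is
\[
\Sigma_s:\quad\left\{
\begin{aligned}
\dot x&=A(\rho)x+A_d(\rho)y+B(\rho)u+E(\rho)w,\\
z&=C(\rho)x+C_d(\rho)y+D(\rho)u+F(\rho)w,
\end{aligned}\right.
\qquad y(t):=x(t-d(t)),
\]
with state $x\in\mathbb R^n$, control $u\in\mathbb R^{n_u}$, disturbance $w$, and output $z$. It starts at a time $\sigma\ge0$ from a continuous function $\phi$ on $[\sigma-h,\sigma]$. The delay $d:\mathbb R_{\ge0}\to[0,h]$ is locally absolutely continuous, with $\dot d\le\mu\le1$ almost everywhere. The parameter takes values in a compact set $\mathcal P$. We write $\rho\in\mathscr P_{\ge T_D}$ if $\rho$ is constant on each interval $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge T_D$.

On $[t_k,t_{k+1})$ the clock is $\tau(t)=\min\{t-t_k,T_D\}$. For a matrix function $S$ on $[0,T_D]\times\mathcal P$, let $\dot S=\partial S/\partial\tau$ and
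\[
S_t:=S(\tau(t),\rho(t))\quad(t\ge0),\qquad S_t:=S_0\quad(t<0).
\]
As usual, all matrix functions, and all clock derivatives that appear, are taken to be continuous.

We call the unforced system \emph{uniformly exponentially stable} if $|x(t)|^2\le c\,e^{-\alpha(t-\sigma)}\|\phi\|^2$ for $t\ge\sigma$, with $c,\alpha>0$ independent of $\sigma,\phi,\rho$, and $d$. This implies uniform asymptotic stability.

Given $\kappa>0$ and positive definite weights $Q,R$, put $\beta=e^{-\kappa h}$ and
\[
m(t)=|x|^2_{Q_t}+|h\dot x|^2_{R_t},\qquad
m_d(t)=\beta(1-\mu)|y|^2_{Q_t}+\beta|x-y|^2_{R_t}.
\]
The next estimate bounds the delayed quantity $m_d$ by the undelayed quantity $m$.

\begin{proposition}\label{prop}
Suppose that $e^{-\kappa t}Q_t$ and $e^{-\kappa t}R_t$ are nonincreasing in $t$. Let $\alpha\ge0$ and $0\le a\le T$, and let $x$ be absolutely continuous on $[a-h,T]$ with square integrable derivative. Then
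\[
\int_a^Te^{\alpha t}m_d(t)\,dt\le e^{\alpha h}\int_{a-h}^Te^{\alpha s}m(s)\,ds .
\]
\end{proposition}

\noindent{\em Proof:}
Let $q(s)=e^{\alpha s}|x(s)|^2_{Q_s}$ and $r(s)=e^{\alpha s}|\dot x(s)|^2_{R_s}$. For $t-h\le s\le t$ we have $\beta Q_t\preceq Q_s$, $\beta R_t\preceq R_s$, and $e^{\alpha(t-h)}\le e^{\alpha s}$. Together with the Cauchy-Schwarz inequality for $x-y=\int_{t-d(t)}^t\dot x(s)\,ds$, this gives
\[
e^{\alpha(t-h)}m_d(t)\le(1-\dot d(t))\,q(t-d(t))+h\int_{t-h}^tr(s)\,ds .
\]
Integrate over $[a,T]$. The first term contributes at most $\int_{a-h}^Tq$, by the nondecreasing substitution $s=t-d(t)$. The second contributes at most $h^2\int_{a-h}^Tr$, by exchanging the integrals. \hfill$\square$

\subsection{The stability theorem}

Omitting the arguments of the blocks, define
\[
\Gamma(\tau,\rho)=
\begin{bmatrix}
\Sym[PA]+\dot P+Q-\beta R&PA_d+\beta R&hA^TR\\
*&-\beta(1-\mu)Q-\beta R&hA_d^TR\\
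*&*&-R
\end{bmatrix}.
\]
The matrix $\Gamma(T_D^+,\rho)$, which applies once the clock has stopped, is $\Gamma(T_D,\rho)$ with $\dot P$ replaced by zero.

\begin{theorem}\label{thm1}
Let $h\ge0$, $\mu\in[0,1]$, $\kappa>0$, and $T_D>0$. Suppose that $P,Q,R:[0,T_D]\times\mathcal P\to\mathbb S^n_{\succ0}$ satisfy
\begin{align}
\Gamma(\tau,\rho)&\prec0,\label{c1}\\
\Gamma(T_D^+,\rho)&\prec0,\label{c2}\\
P(0,\eta)&\preceq P(T_D,\rho),\label{c3}\\
Q(0,\eta)&\preceq Q(T_D,\rho),\label{c4}\\
R(0,\eta)&\preceq R(T_D,\rho),\label{c5}\\
\dot Q(\tau,\rho)&\preceq\kappa Q(\tau,\rho),\label{c6}\\
\dot R(\tau,\rho)&\preceq\kappa R(\tau,\rho)\label{c7}
\end{align}
for all $\tau\in[0,T_D]$ and $\rho,\eta\in\mathcal P$. Then $\Sigma_s$ with $u\equiv0$, $w\equiv0$, and $\rho\in\mathscr P_{\ge T_D}$ is uniformly exponentially stable.
\end{theorem}

\noindent{\em Proof:}
At each jump the clock passes from $T_D$ to $0$. Hence $v(t)=|x(t)|^2_{P_t}$ has no upward jumps, by \eqref{c3}, and $e^{-\kappa t}Q_t$ and $e^{-\kappa t}R_t$ are nonincreasing, by \eqref{c4}--\eqref{c7}.

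Let $\zeta=(x,y,h\dot x)$, and let $\Gamma$ be the matrix in \eqref{c1} while the clock runs and that in \eqref{c2} afterwards. Since $Ax+A_dy=\dot x$, for almost every $t\ge\sigma$ we have
\begin{equation}\label{key}
\dot v+m-m_d=\zeta^T\Gamma\zeta\le-\varepsilon(v+m).
\end{equation}
Here $\varepsilon>0$ depends only on the matrix functions: by compactness, $\Gamma$ is uniformly negative definite and $v+m$ is at most a constant times $|\zeta|^2$.

Choose $\alpha\in(0,\varepsilon]$ with $e^{\alpha h}\le1+\varepsilon$. Then $\dot v+\alpha v\le m_d-e^{\alpha h}m$. Multiply by $e^{\alpha t}$, integrate from $a=\sigma+h$ to any $T\ge a$, and apply Proposition~\ref{prop}:
\begin{equation}\label{decay}
e^{\alpha T}v(T)\le e^{\alpha a}v(a)+e^{\alpha h}\int_\sigma^ae^{\alpha s}m(s)\,ds .
\end{equation}
The coefficients of the system are bounded, so Gronwall's inequality bounds $|x|$ and $|\dot x|$ on $[\sigma,a]$ by a fixed multiple of $\|\phi\|$. The right side of \eqref{decay} is therefore at most a fixed multiple of $e^{\alpha\sigma}\|\phi\|^2$. As $P$ is uniformly positive definite, the exponential estimate follows. \hfill$\square$

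\begin{remark}\label{rem1}\upshape
Conditions \eqref{c1}--\eqref{c5} are those of \citet[Theorem~1]{ZA}. In place of \eqref{c6} and \eqref{c7}, that statement has
\begin{align}
\dot Q(0,\eta)&\preceq\kappa Q(T_D,\rho),\tag{$6'$}\label{p6}\\
\dot R(0,\eta)&\preceq\kappa R(T_D,\rho).\tag{$7'$}\label{p7}
\end{align}
These follow from \eqref{c4}--\eqref{c7}, but cannot replace \eqref{c6} and \eqref{c7}; see Example~1. The original proof reaches its inequality~(8) by discarding integrals weighted by $\dot Q(\tau,\rho)-\kappa Q(\tau,\rho)$ and $\dot R(\tau,\rho)-\kappa R(\tau,\rho)$. Thus \eqref{c6} and \eqref{c7} are the hypotheses it actually uses.
\end{remark}

\section{State feedback with an $\mathcal L_2$-gain bound}

We now close the loop with a controller $\Sigma_c:\ u(t)=K(\tau(t),\rho(t))x(t)$. The synthesis matrix of \citet{ZA} is
\[
\tilde\Gamma(\tau,\rho)=
\begin{bmatrix}
-\Sym[\tilde X]&\tilde\Gamma_{12}&A_d\tilde X&E&0&\tilde X&\tilde X+h\tilde R\\
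*&\tilde\Gamma_{22}&\beta\tilde R&0&\tilde\Gamma_{25}&0&-\tilde P\\
*&*&\tilde\Gamma_{33}&0&\tilde X^TC_d^T&0&0\\
*&*&*&-\gamma^2I&F^T&0&0\\
*&*&*&*&-I&0&0\\
*&*&*&*&*&-\tilde P&-h\tilde R\\
*&*&*&*&*&*&-(1+2h)\tilde R
\end{bmatrix},
\]
where
\begin{align*}
\tilde\Gamma_{12}&=\tilde P+A\tilde X+B\tilde U,&
\tilde\Gamma_{22}&=\dot{\tilde P}+\tilde Q-\beta\tilde R-\tilde P,\\
\tilde\Gamma_{25}&=(C\tilde X+D\tilde U)^T,&
\tilde\Gamma_{33}&=-\beta(1-\mu)\tilde Q-\beta\tilde R .
\end{align*}
Again $\tilde\Gamma(T_D^+,\rho)$ is obtained by deleting $\dot{\tilde P}$ at $\tau=T_D$. If $\tilde\Gamma\prec0$, then $\Sym[\tilde X]\succ0$, so $X:=\tilde X^{-1}$ exists.

\begin{theorem}\label{thm2}
Let $h\ge0$, $\mu\in[0,1]$, and $\kappa,T_D,\gamma>0$. Suppose that $\tilde P,\tilde Q,\tilde R:[0,T_D]\times\mathcal P\to\mathbb S^n_{\succ0}$, $\tilde U:[0,T_D]\times\mathcal P\to\mathbb R^{n_u\times n}$, and $\tilde X:\mathcal P\to\mathbb R^{n\times n}$ satisfy
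\begin{equation}\label{syn}
\tilde\Gamma(\tau,\rho)\prec0,\qquad\tilde\Gamma(T_D^+,\rho)\prec0
\end{equation}
for all $\tau$ and $\rho$. Suppose also that \eqref{c3}--\eqref{c7} hold for
\[
P=X^T\tilde PX,\qquad Q=X^T\tilde QX,\qquad R=X^T\tilde RX .
\]
Let $K=\tilde UX$ and $\rho\in\mathscr P_{\ge T_D}$. Then the closed loop $(\Sigma_s,\Sigma_c)$ is uniformly exponentially stable for $w\equiv0$, and $\|z\|_{\mathcal L_2}\le\gamma\|w\|_{\mathcal L_2}$ for $\phi=0$.
\end{theorem}

\noindent{\em Proof:}
Define $v,m,m_d$ from $P,Q,R$ as before. Put $\xi=Xx$, $\nu=X\dot x$, and
\[
\chi=(\chi_1,\dots,\chi_7)=\big(\xi+(1+h)\nu,\ \xi,\ Xy,\ w,\ z,\ \xi,\ h\nu\big).
\]
We expand $\chi^T\tilde\Gamma\chi$. The terms of the first block row and column that contain neither $\tilde P$ nor $\tilde R$ sum to
\[
2\chi_1^T\big(-\tilde X\chi_1+\dot x+x+h\dot x\big)=0 .
\]
The terms containing $\tilde P$, and the terms containing $\tilde R$ in the last block row and column, sum respectively to
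\begin{align*}
2\chi_1^T\tilde P\xi-2|\xi|^2_{\tilde P}-2h\nu^T\tilde P\xi&=2\dot x^TPx,\\
2h^2(\chi_1-\xi)^T\tilde R\nu-(1+2h)h^2|\nu|^2_{\tilde R}&=|h\dot x|_R^2 .
\end{align*}
The fifth block row and column give $2|z|^2-|z|^2$. What remains is $x^T\dot Px+|x|_Q^2-m_d-\gamma^2|w|^2$, with $\dot P$ absent once the clock has stopped. Therefore
\begin{equation}\label{diss}
\dot v+m-m_d+|z|^2-\gamma^2|w|^2=\chi^T\tilde\Gamma\chi\le-\varepsilon(v+m),
\end{equation}
where $\varepsilon>0$ exists by compactness, because $\xi$ and $h\nu$ are blocks of $\chi$.

For $w\equiv0$, this gives $\dot v+m-m_d\le-\varepsilon(v+m)$, and the proof of Theorem~\ref{thm1} continues unchanged from \eqref{key}. For $\phi=0$, Proposition~\ref{prop} with $\alpha=0$ and $a=\sigma$ gives $\int_\sigma^T(m-m_d)\ge0$. Since $v\ge0$ starts at zero and has no upward jumps, integrating \eqref{diss} yields $\int_\sigma^T|z|^2\le\gamma^2\int_\sigma^T|w|^2$ for every $T\ge\sigma$. \hfill$\square$

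\begin{remark}\upshape
Theorem~2 of \citet{ZA} imposes \eqref{syn} together with \eqref{c3}--\eqref{c5}, \eqref{p6}, and \eqref{p7} on $\tilde P,\tilde Q,\tilde R$. The corrected conditions \eqref{c6} and \eqref{c7} are equivalent with and without tildes. So are the jump conditions \eqref{c3}--\eqref{c5} if $\tilde X$ is constant, and then all hypotheses of Theorem~\ref{thm2} are LMIs. If $\tilde X$ depends on $\rho$, the jump conditions with tildes are insufficient; see Example~2.
\end{remark}

\section{Illustrations}

Two examples show why the printed statements had to be changed. Neither is used in the proofs above.

\subsection{Example 1: The derivative conditions in Theorem~\ref{thm1}}

Let $h=T_D=16$, $\mu=0$, $b=1/32$, and $\mathcal P=[2^{-8},2^8]$, and choose $\kappa$ so that $\beta=3/4$. Consider
\begin{equation}\label{ex1}
\dot x(t)=-2x(t)+b\begin{bmatrix}0&\rho\\1/\rho&0\end{bmatrix}x(t-15.5).
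\end{equation}

\emph{The printed conditions hold.} Take $P(\tau,\rho)=\cosh(\tau)\operatorname{diag}(1/\rho,\rho)$. For a small $\delta>0$, take either
\[
\text{(i)}\quad Q=2P,\quad R=\delta I,\qquad\text{or}\qquad
\text{(ii)}\quad Q=\delta I,\quad R=2b^2P .
\]
Since $\cosh16>2^{16}$, we have $P(T_D,\rho)\succeq2^8I\succeq P(0,\eta)$, which gives \eqref{c3}--\eqref{c5}. Since $\dot P(0,\eta)=0$, conditions \eqref{p6} and \eqref{p7} hold. In addition, choice (i) satisfies \eqref{c7} and choice (ii) satisfies \eqref{c6}.

Write $f=-2x+A_dy$. The quadratic form of $\Gamma$ at $(x,y,p)$ is $W-|p-hf|_R^2$, where
\[
W=x^T\dot Px+2x^TPf+|x|_Q^2+h^2|f|_R^2-\tfrac34|y|_Q^2-\tfrac34|x-y|_R^2 .
\]
We have $\dot P\preceq P$, also when $\dot P$ is replaced by zero, and $|A_dy|_P=b|y|_P$. At $\delta=0$, choice (i) gives
\[
W\le-|x|_P^2+2b|x|_P|y|_P-\tfrac32|y|_P^2 .
\]
For choice (ii), $h^2R=P/2$ and $2x^TPf+\frac12|f|_P^2=\frac12b^2|y|_P^2-2|x|_P^2$. Using $|y|_P^2\le2|x|_P^2+2|x-y|_P^2$, we obtain at $\delta=0$
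\[
W\le-|x|_P^2+\tfrac12b^2|y|_P^2-\tfrac32b^2|x-y|_P^2
\le-(1-b^2)|x|_P^2-\tfrac12b^2|x-y|_P^2 .
\]
In both cases $W$ is negative definite in $(x,y)$. By compactness this remains true, for all $\tau$ and $\rho$, when $\delta>0$ is small. Thus \eqref{c1} and \eqref{c2} hold.

\emph{The system is unstable.} Let $\sigma=0$, $\phi\equiv(1,1)$, and $t_k=16k$. On $[t_k,t_{k+1})$ set $\rho=2^8$ for even $k$ and $\rho=2^{-8}$ for odd $k$. The solution is entrywise nonnegative because $A$ is diagonal and $A_d$ is entrywise nonnegative. For $k\ge-1$ and $s\in[0,16]$, let $g_k(s)$ be $x_1(16k+s)$ for even $k$ and $x_2(16k+s)$ for odd $k$. For $k\ge0$,
\[
\dot g_k(s)=-2g_k(s)+8g_{k-1}(s+0.5)\ \text{ on }(0,15.5),\qquad
\dot g_k\ge-2g_k\ \text{ on }(15.5,16).
\]
Suppose that $g_{k-1}\ge c>0$ on $[0.5,16]$. Then $g_k(s)\ge4c(1-e^{-2s})$ on $[0,15.5]$, and this exceeds $2.5c$ for $s\ge0.5$. On $[15.5,16]$ it follows that $g_k\ge4c(1-e^{-31})e^{-1}>1.4c$. Since $g_{-1}\equiv1$, induction gives $g_k\ge1.4^{k+1}$ on $[0.5,16]$.

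Hence \eqref{ex1} has an unbounded solution. Theorem~\ref{thm1} becomes false, even with asymptotic stability as its conclusion, if either \eqref{c6} or \eqref{c7} is replaced by its printed counterpart.

\subsection{Example 2: The jump conditions in Theorem~\ref{thm2}}

Let $O_\rho$ be the plane rotation through $\rho\in\mathcal P=[0,2\pi]$. Put $A(\rho)=O_\rho A_0O_\rho^T$ and $\tilde X(\rho)=O_\rho X_0O_\rho^T$, where
\[
A_0=\begin{bmatrix}-3&-2\\2&1\end{bmatrix},\qquad
X_0=\begin{bmatrix}1/3&-2/3\\0&1\end{bmatrix}.
\]
Let all other system matrices be zero, so that feedback has no effect. Take $h=\mu=0$, $T_D=1$, any $\kappa,\gamma>0$, and
\[
\tilde P=\tilde Q=I,\qquad\tilde R=\lambda I,\qquad\tilde U=0 .
\]
Being constant, $\tilde P,\tilde Q,\tilde R$ satisfy \eqref{c3}--\eqref{c7}, \eqref{p6}, and \eqref{p7} for every $\lambda>0$.

By orthogonal congruence, it suffices to check \eqref{syn} at $\rho=0$. The matrices
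\[
G=I-X_0=\tfrac23\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
H=I+A_0X_0=\tfrac23\begin{bmatrix}0&0\\1&1\end{bmatrix}
\]
satisfy $GG^T+HH^T=\frac89I$. For an arbitrary vector $\chi$, the number $\lambda$ enters $\chi^T\tilde\Gamma\chi$ only through the term $-\lambda(|\chi_2-\chi_3|^2+|\chi_7|^2)$. On the subspace where this term vanishes,
\[
\chi^T\tilde\Gamma\chi=-\tfrac19|\chi_1|^2-|\chi_2-H^T\chi_1|^2-|\chi_6-X_0^T\chi_1|^2-\gamma^2|\chi_4|^2-|\chi_5|^2,
\]
which is negative definite there. On the unit sphere, the form is therefore negative in a neighbourhood of this subspace for every $\lambda\ge0$, and on the compact remainder for large $\lambda$. So \eqref{syn} holds for large $\lambda$. By continuity, the same matrices also work for small $h>0$.

On the other hand, $(A_0+I)^2=0$, so $e^{A_0}=e^{-1}(2I+A_0)$ maps $(0,1)$ to $e^{-1}(-2,3)$. Start from $x(0)\ne0$. At each $t_k=k$, choose $\rho$ so that $O_\rho^Tx(k)$ is a positive multiple of $(0,1)$. Then
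\[
|x(k+1)|=\frac{\sqrt{13}}{e}\,|x(k)|>1.3\,|x(k)| .
\]
The printed synthesis theorem thus fails even after its derivative conditions are corrected.

\section{Concluding Remarks}

Once its two derivative conditions are corrected, the dwell-time criterion of \citet{ZA} follows from the identity in \eqref{key} and one weighted integration. The corrected synthesis theorem follows in the same way from \eqref{diss}.

The monotonicity of the weights was used only through $\beta Q_t\preceq Q_s$ and $\beta R_t\preceq R_s$ for $t-h\le s\le t$. Tractable conditions that enforce just these inequalities are a possible subject for further work.

\end{document}
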